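# A square-root law for size-independent synchronization conditions in linear network systems with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately mean square synchronization of a network can be predicted from its representative systems. The components are identical, linear, and coupled through $m$ channels over undirected links with independent random weights. The nonzero eigenvalues of the nominal Laplacian lie in a fixed interval $[\alpha,\beta]$, with $0<\alpha<\beta$. We first prove a Schur test for matrices of positive maps. It gives a sufficient condition, independent of network size, that estimates the largest coefficient of dispersion tolerated by all such networks within a factor $4(\beta/\alpha)\sqrt m$. We then show that every continuous, homogeneous test based on the mean square gains of the representative systems loses a factor of order $\sqrt m$ on some component. If the overshoot and decay rate must also be independent of the network, the optimal loss has order $m$. For some components the new condition certifies order $\sqrt m$ more dispersion than any condition giving such uniform constants, including that of Diwadkar and Vaidya.

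## I. Introduction

Synchronization of identical systems is usually analyzed one Laplacian eigenvalue at a time [3]. For linear components and deterministic links, this reduction is exact. Independent link uncertainties couple the modes. A given network can still be tested by the mean square small gain theorem [4], [5], but the test grows with the network.

Diwadkar and Vaidya [1] gave a sufficient condition for Lur'e components whose size is that of one component. It involves the extreme nonzero Laplacian eigenvalues and the coefficient of dispersion (CoD) of the links. They interpret it as stability of a representative system with twice the CoD of the network. Scalar components are treated in [2], and related conditions for consensus over fading channels appear in [6], [7]. To our knowledge, the loss that is unavoidable in passing to representative systems has not been quantified.

In this paper we find the order of this loss for linear components. For these, quadratic Lyapunov functions are exact on each fixed network, so the loss is due to the reduction alone. The answer depends on the number $m$ of coupling channels. If every network must synchronize, the optimal loss has order $\sqrt m$. If all networks must synchronize with the same constants, as they do under the Lyapunov function of [1], it has order $m$. The lower bounds concern continuous, homogeneous tests that use only the mean square gains of the representative systems. They come from pairs of components with asymptotically equal gains and very different margins. The implied constants depend only on $\beta/\alpha$.

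Several tools are borrowed. Our Schur test extends the scalar one [8], and its proof uses an entropy argument in the spirit of Friedland and Karlin [9]. The factor $m$ for a common quadratic weight is analogous to known approximation bounds for the joint spectral radius [10], [11]. Signed matrices are realized by the standard two-lift of a graph [12]. The matrix-valued Schur test, the resulting synchronization condition, and the matching lower bounds appear to be new.

Section II states the Schur test, and Section III applies it to synchronization. Section IV gives the lower bounds, Section V interprets them, and Section VI concludes. Longer proofs are in the Appendix.

## II. A Schur Test for Positive Maps

### A. Problem Formulation

Let $\mathbb S^m$ denote the real symmetric $m\times m$ matrices with the trace inner product. A linear map on $\mathbb S^m$, or on tuples of such matrices, is *positive* if it preserves positive semidefiniteness. We write $\rho$ for the spectral radius and use the following standard facts about a positive map $\mathcal T$ [13].

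- There is a semidefinite eigenvector for $\rho(\mathcal T)$. It is definite if $\mathcal T$ sends every nonzero semidefinite element to a definite one.
- If $\mathcal TX\succeq cX$ with $0\ne X\succeq0$ and $c\ge0$, then $\rho(\mathcal T)\ge c$. If $\mathcal T^*Q\preceq Q$ with $Q\succ0$, then $\rho(\mathcal T)\le1$.
- Adding a positive map does not decrease $\rho$.

For a symmetric matrix with nonnegative entries, $\rho$ is at most the largest row sum. We need a substitute when the entries are positive maps.

### B. Main Result

**Theorem 1.** Let $S_{fe}=S_{ef}$ be positive maps on $\mathbb S^m$, with $e,f$ in a finite set, and let $\mu_e>0$. Define
$$(\mathcal KX)_f=\sum_e\mu_eS_{fe}X_e,\qquad \Phi_e=\sum_f\mu_fS_{fe}.$$
Then there is a probability vector $\pi$ such that
$$\rho(\mathcal K)^2\le m\,\rho\Big(\sum_e\pi_e\Phi_e^2\Big).$$

*Proof:* See the Appendix. ∎

## III. Synchronization of Linear Systems with Uncertain Links

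### A. Formulation of the Synchronization Problem

A *component* is a triple $A\in\mathbb R^{n\times n}$, $G\in\mathbb R^{n\times m}$, $C\in\mathbb R^{m\times n}$. We consider the network of [1] without its nonlinearity and additive noise:
$$x^i_{t+1}=Ax^i_t+\sum_{j}\big(\mu_{ij}+\xi_{ij}(t)\big)GC(x^j_t-x^i_t),\qquad i=1,\dots,N.\tag{1}$$
Each link $e=\{i,j\}$ has mean weight $\mu_e>0$ and incidence vector $\ell_e=\mathbf e_i-\mathbf e_j$. The $\xi_e(t)$ are independent across links and times, with mean zero and variance $\sigma_e^2$. The *CoD is at most* $\gamma$ if $\sigma_e^2\le\gamma\mu_e$ for all $e$.

Fix $0<\alpha<\beta$. A network, of any size, is *admissible* if $L=\sum_e\mu_e\ell_e\ell_e^\top$ satisfies $\alpha\le\lambda_2\le\lambda_N\le\beta$.

**Assumption 2.** The matrix $A_\lambda=A-\lambda GC$ is Schur stable for every $\lambda\in[\alpha,\beta]$.

Two-node networks show that this assumption is necessary, and we impose it on all components. By compactness, $A_\lambda^t$ decays exponentially, uniformly in $\lambda$.

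Let $\Pi=I-\mathbf 1\mathbf 1^\top/N$ and $\hat x_t=(\Pi\otimes I)x_t$.

**Definition 3.** A network *synchronizes* if $E\|\hat x_t\|^2\le Kq^t\|\hat x_0\|^2$ for some $K$, some $q<1$, and all $t,x_0$. The *margin* $\gamma_s$ of a component is the supremum of the $\gamma$ for which all admissible networks with CoD at most $\gamma$ synchronize. The *uniform margin* $\gamma_u\le\gamma_s$ is defined likewise, with one pair $(K,q)$ for all these networks.

Uniformity is equivalent to a common bound
$$V(\hat x_0):=\sum_{t\ge0}E\|\hat x_t\|^2\le K'\|\hat x_0\|^2.\tag{2}$$
Indeed, $V(\hat x)\ge\|\hat x\|^2$, and (2) gives $EV(\hat x_1)\le(1-1/K')V(\hat x_0)$.

The *representative system* at $\lambda$ is $x_{t+1}=(A_\lambda-\xi_tGC)x_t$, where $\xi_t$ has variance $2\gamma\lambda$. Its mean square loop gain is $\gamma\Phi_\lambda$, where
$$\Phi_\lambda(X)=2\lambda\sum_{t\ge0}H_t(\lambda)XH_t(\lambda)^\top,\qquad H_t(\lambda)=CA_\lambda^tG.$$
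We call $\Phi=(\Phi_\lambda)_{\lambda\in[\alpha,\beta]}$ the *gains* of the component.

### B. Small Gain Form

Let $E_\lambda$ be the spectral projections of $L$ on $\mathbf 1^\perp$. For links $e,f$, put
$$K^t_{fe}=\sum_\lambda(\ell_f^\top E_\lambda\ell_e)H_t(\lambda),\qquad S_{fe}(X)=\sum_{t\ge0}K^t_{fe}X(K^t_{fe})^\top,$$
and $(\mathcal KX)_f=\sum_e\sigma_e^2S_{fe}X_e$.

**Lemma 4.** An admissible network synchronizes if and only if $\rho(\mathcal K)<1$. Moreover, $S_{fe}=S_{ef}$ and
$$\sum_f\mu_fS_{fe}=\sum_\lambda\tfrac12\|E_\lambda\ell_e\|^2\,\Phi_\lambda,\tag{3}$$
which is a convex combination of the gains.

*Proof:* With $\hat A=I\otimes A-L\otimes GC$ on $\mathbf 1^\perp\otimes\mathbb R^n$,
$$\hat x_{t+1}=\hat A\hat x_t-\sum_e\xi_e(t)(\ell_e\otimes G)y_{e,t},\qquad y_{e,t}=(\ell_e^\top\otimes C)\hat x_t.\tag{4}$$
Second moments evolve by $\mathcal A+\mathcal U\mathcal V$, where $\mathcal AZ=\hat AZ\hat A^\top$,
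$$(\mathcal VZ)_e=(\ell_e^\top\otimes C)Z(\ell_e^\top\otimes C)^\top,\qquad \mathcal UX=\sum_e\sigma_e^2\ell_e\ell_e^\top\otimes GX_eG^\top.$$
For positive maps $\mathcal A,\mathcal P$ with $\rho(\mathcal A)<1$, we have $\rho(\mathcal A+\mathcal P)<1$ if and only if $\rho((I-\mathcal A)^{-1}\mathcal P)<1$ [14]. The first claim follows because $\mathcal K=\mathcal V(I-\mathcal A)^{-1}\mathcal U$.

Symmetry is immediate. Equation (3) follows from
$$\sum_f\mu_f(\ell_e^\top E_\lambda\ell_f)(\ell_f^\top E_{\lambda'}\ell_e)=\ell_e^\top E_\lambda LE_{\lambda'}\ell_e=\delta_{\lambda\lambda'}\lambda\|E_\lambda\ell_e\|^2,\tag{5}$$
and the weights in (3) sum to one because $\|\ell_e\|^2=2$. ∎

Let $Y_e=\sum_tE[y_{e,t}y_{e,t}^\top]$, and let $Y^0_e$ be the same sum with the noise switched off. The noise terms in (4) are orthogonal in mean square. Hence
$$Y=Y^0+\mathcal KY\tag{6}$$
when $Y$ is finite, and finite-horizon sums satisfy (6) with $\preceq$. Orthogonality also gives
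$$V(\hat x_0)\le c_0\Big(\|\hat x_0\|^2+\sum_e\sigma_e^2\operatorname{tr}Y_e\Big),\tag{7}$$
with $c_0$ independent of the network. Finally, $L\preceq\beta I$ gives
$$\sum_e\mu_e\operatorname{tr}Y_e\le\beta\|C\|^2V(\hat x_0).\tag{8}$$

**Lemma 5.** Let $\nu$ be a monotone, subadditive, positively homogeneous function on the semidefinite cone, bounded above and below by positive multiples of the trace. Suppose that
$$\sum_f\mu_f\,\nu(S_{fe}X)\le\kappa\,\nu(X)$$
for all admissible networks, links $e$, and $X\succeq0$. Then $\gamma_u\ge1/\kappa$.

*Proof:* For finite-horizon sums, (6) gives
$$(1-\gamma\kappa)\sum_e\mu_e\nu(Y_e)\le\sum_e\mu_e\nu(Y_e^0).$$
The right side is at most a network-independent multiple of $\|\hat x_0\|^2$. If $\gamma\kappa<1$, then (7) yields (2). ∎

### C. Size-Independent Conditions

For system (1), with all links allowed to be uncertain, the condition of [1, Theorem 19] asks for one matrix $P\succ0$ with
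$$P\succ A_\lambda^\top PA_\lambda+2\gamma\lambda\,C^\top G^\top PGC,\qquad\lambda\in\{\alpha,\beta\}.\tag{9}$$
Let $\gamma_q$ be the supremum of the $\gamma$ for which some $Q\succ0$ satisfies
$$\gamma\,\Phi_\lambda^*(Q)\prec Q\quad\text{for all }\lambda\in[\alpha,\beta].\tag{10}$$
Our main condition uses the number
$$r=r(\Phi)=\max\Big\{\rho(\Psi)^{1/2}:\ \Psi\in\operatorname{conv}\{\Phi_\lambda\Phi_{\lambda'}:\lambda,\lambda'\in[\alpha,\beta]\}\Big\}.$$
The maximum is over a compact set of maps on $\mathbb S^m$. The function $r$ is positively homogeneous and continuous under uniform convergence of the gains. We use the convention $1/0=\infty$.

**Theorem 6.** For every component,
$$\frac1{\sqrt m\,r}\le\gamma_s\le\frac{4\beta}{\alpha\,r},\qquad\qquad\frac1{m\,r}\le\gamma_q\le\gamma_u\le\gamma_s.$$
Condition (9) implies (10). If $m=1$, then $\gamma_q=\gamma_u=\gamma_s=1/r$.

*Proof:* By (3), the map $\sum_e\pi_e\Phi_e^2$ in Theorem 1 belongs to the convex hull defining $r$. Since $\sigma_e^2\le\gamma\mu_e$, every admissible network satisfies $\rho(\mathcal K)\le\gamma\sqrt m\,r$. Lemma 4 gives the first inequality.

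Lemma 5 with $\nu(X)=\operatorname{tr}(QX)$, together with (3), gives $\gamma_q\le\gamma_u$. The remaining claims are proved in the Appendix. ∎

**Remark 7.** The uniform margin extends to narrow sectors. Add a Lur'e term $-B\phi(Cx^i_t,t)$ to (1), with $\phi$ $\varepsilon$-Lipschitz in its first argument. This changes $\hat x_{t+1}$ by at most $\varepsilon\|B\|\|C\|\|\hat x_t\|$. If $\gamma<\gamma_u$, the quadratic form $V$ in (2) still contracts for small $\varepsilon$, with a threshold independent of the network. We make no such claim for $\gamma_u<\gamma<\gamma_s$.

## IV. Limits of Size-Independent Conditions

### A. Main Result

**Definition 8.** Fix $m$. A *gain test* is a function $\mathcal R$ from continuous families of positive maps on $\mathbb S^m$ to $[0,\infty)$ that is positively homogeneous and continuous under uniform convergence. It accepts $\gamma$ when $\gamma\mathcal R(\Phi)<1$. It is *valid* if $\gamma_s\ge1/\mathcal R(\Phi)$ for every component with $m$ channels. It is *uniformly valid* if the same holds for $\gamma_u$.

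By Theorem 6, the test $\sqrt m\,r$ is valid and underestimates $\gamma_s$ by a factor of at most $4(\beta/\alpha)\sqrt m$. The test $mr$ is uniformly valid and underestimates $\gamma_u$ by a factor of at most $4(\beta/\alpha)m$. Both orders are optimal.

**Theorem 9.** Let $m\ge6$ and $\Delta=1-\alpha/\beta$.

1. For every valid gain test, some component with $m$ channels has $\gamma_s\,\mathcal R(\Phi)\ge\Delta\sqrt m/51$.
2. For every uniformly valid gain test, some component with $m$ channels has $\gamma_u\,\mathcal R(\Phi)\ge\Delta m/200$.
3. Some component with $m$ channels has $\dfrac1{\sqrt m\,r}\ge\dfrac{\Delta\sqrt m}{200}\,\gamma_u$.

We first construct the components and then the networks. Put
$$c=\frac{\alpha+\beta}2,\qquad\mu_0=\frac{\beta-\alpha}8.$$

### B. Components with the Same Limiting Gains

Let
$$N_0=\frac1{\sqrt2}\begin{pmatrix}0&-1\\0&0\end{pmatrix},\quad N_1=\frac1{\sqrt2}\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad N_2=\frac1{\sqrt2}\begin{pmatrix}0&0\\1&0\end{pmatrix},$$
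so that $\sum_iN_iN_i^\top=\sum_iN_i^\top N_i=I_2$. Fix integers $k,d\ge1$. For $d\times d$ matrices $R,R'$ and $X\in\mathbb S^{k+2d}$, define
$$\mathcal D[R,R'](X)=\sum_{i=0}^2\big(0_k\oplus(R\otimes N_i)\big)X\big(0_k\oplus(R'\otimes N_i)\big)^\top,$$
and write $\mathcal D[R]=\mathcal D[R,R]$. With $\langle v\rangle=0_k\oplus(vv^\top\otimes I_2)$, we have $\mathcal D[R]\langle v\rangle=\langle Rv\rangle$.

**Lemma 10.** Let $R_{ga}=u_{ga}w_{ga}^\top\in\mathbb R^{d\times d}$, where $g$ ranges over finitely many positive integers and $1\le a\le k$. Suppose $|w_{ga}^\top u_{g'a'}|\le1$ for all indices. Then there exist

- distinct numbers $\lambda_{ga}$ within $(\beta-\alpha)/(16k)$ of $c$;
- continuous functions $f_{ga}$ with values in $[0,1]$ and $f_{ga}(\lambda_{ga})=1$, at most one of which is nonzero at any point;
- two sequences of components with $k+2d$ channels, called *aligned* and *staggered*, and a common sequence of scales $M$,

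with the following properties.

(i) Along both sequences, uniformly in $\lambda$,
$$M^{-2}\Phi_\lambda\to\Phi^\infty_\lambda:=2\lambda\sum_{g,a}f_{ga}(\lambda)\mathcal D[R_{ga}].$$
Also, $r(\Phi^\infty)\le2\beta$.

(ii) Along the aligned sequence,
$$M^{-2}\sum_tH_t(\lambda_{ga})XH_t(\lambda_{g'a'})^\top\to\delta_{gg'}\,\mathcal D[R_{ga},R_{g'a'}](X).$$

(iii) Along the staggered sequence, $\liminf M^2\gamma_u\ge1/(2\beta)$.

*Proof:* See the Appendix. ∎

### C. Networks with Prescribed Eigenvectors

A *block* is a Euclidean space of dimension at most $k$, equipped with a symmetric operator and an orthonormal basis of *ports*. The eigenvalues of the operator must lie within $(\beta-\alpha)/(16k)$ of $c$.

Take finitely many blocks, and let $W$ be the direct sum of their operators, with spectral projections $E^W_\lambda$. Choose disjoint pairs $\{p_e,p'_e\}$ of ports.

**Lemma 11.** There is an admissible network with a designated link $e$ of weight at least $\mu_0$ for each pair, such that
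$$\ell_f^\top E_\lambda\ell_e=(p_f+p'_f)^\top E^W_\lambda(p_e+p'_e)$$
for all designated links $e,f$ and all $\lambda$.

*Proof:* Use the orthonormal basis formed by the vectors $(p_e\pm p_e')/\sqrt2$ and the unpaired ports. In this basis, $F=W-cI$ has at most $4k$ nonzero entries per row. Its absolute row sums are therefore at most $(\beta-\alpha)/4$.

Create nodes $i^+,i^-$ for each basis vector $i$. For $i\ne j$, give weight $|F_{ij}|$ to the links $i^+j^+$ and $i^-j^-$ if $F_{ij}<0$, and to $i^+j^-$ and $i^-j^+$ if $F_{ij}>0$. Give $i^+i^-$ the weight
$$\tfrac12\Big(c-\alpha+F_{ii}-\sum_{j\ne i}|F_{ij}|\Big)\ge\mu_0.$$
Finally, add $\alpha/N$ to the weight of every pair of nodes.

On the vectors $(\mathbf e_{i^+}-\mathbf e_{i^-})/\sqrt2$, the Laplacian acts as $W$. On vectors symmetric under $i^+\leftrightarrow i^-$, it acts as $\alpha\Pi$ plus a Laplacian of norm at most $(\beta-\alpha)/2$. The network is thus admissible. Designate the links $i^+i^-$ for which $i=(p_e+p'_e)/\sqrt2$. ∎

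We give the designated links variance $\gamma\mu_0$ and make all other links deterministic. If all block eigenvalues are among the $\lambda_{ga}$, Lemma 10(ii) gives, along the aligned sequence,
$$M^{-2}S_{fe}\to\sum_g\mathcal D\big[K^{(g)}_{fe}\big],\qquad K^{(g)}_{fe}=\sum_a(\ell_f^\top E_{\lambda_{ga}}\ell_e)R_{ga}.\tag{11}$$

### D. Proof of Theorem 9

Let $k$ be a power of two. Let $\chi_1,\dots,\chi_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix, with $\chi_1=\mathbf 1$. Adding zero channels changes neither margin, so it suffices to use at most $m$ channels.

*Part 1.* Choose $k$ with $m/10<k\le m/5$. Apply Lemma 10 with $d=2k$ and
$$R_{1a}=\begin{pmatrix}0\\\mathbf e_a\end{pmatrix}\begin{pmatrix}\mathbf e_a\\0\end{pmatrix}^{\!\top},\qquad R_{2a}=\begin{pmatrix}\chi_a\\0\end{pmatrix}\begin{pmatrix}0\\\chi_a\end{pmatrix}^{\!\top}.$$
All the inner products in its hypothesis are $0$ or $\pm1$.

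Take one block with operator $\operatorname{diag}(\lambda_{11},\dots,\lambda_{1k})$ and ports $\chi_f/\sqrt k$. Pair its $f$th port with the port of a one-dimensional block with eigenvalue $\lambda_{2f}$. Then
$$K^{(1)}_{fe}=\frac1k\sum_a\chi_f(a)\chi_e(a)R_{1a},\qquad K^{(2)}_{fe}=\delta_{fe}R_{2f}.$$

Put $v_e=(\chi_e,0)$ and $v'_e=(0,\chi_e/k)$. We have $K^{(1)}_{fe}v_e=v'_f$ for all $k$ values of $e$, and $K^{(2)}_{ff}v'_f=v_f$. For $X_e=\langle v_e\rangle+\sqrt k\langle v'_e\rangle$, the limiting maps in (11) therefore satisfy
$$\sum_e\big(\lim M^{-2}S_{fe}\big)X_e\succeq k\langle v'_f\rangle+\sqrt k\langle v_f\rangle=\sqrt k\,X_f.$$
The network is fixed and the spectral radius is continuous. By Lemma 4, the aligned components satisfy
$$\limsup M^2\gamma_s\le\frac1{\mu_0\sqrt k}.$$

A valid gain test must consequently have $\mathcal R(\Phi^\infty)\ge\mu_0\sqrt k$. Along the staggered sequence, Lemma 10(i) and (iii) now give
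$$\liminf\gamma_s\mathcal R(\Phi)\ge\frac{\mu_0\sqrt k}{2\beta}=\frac{\Delta\sqrt k}{16}>\frac{\Delta\sqrt m}{51}.$$

*Part 2.* Choose $k\ge2$ with $m/6<k\le m/3$. Apply Lemma 10 with $d=k$ and $R_{ga}=\mathbf e_a\chi_g^\top$, for $2\le g\le k$.

Take a rooted tree of depth $T$ in which each nonleaf has $k-1$ children, labeled $2,\dots,k$. The root $o$ may have any of these labels. Give a vertex $e$ with label $g$ a block with operator $\operatorname{diag}(\lambda_{g1},\dots,\lambda_{gk})$ and ports $\chi_j/\sqrt k$. Link $e$ pairs the first port of this block with the $g$th port of its parent's block. For the root, an extra one-dimensional block with eigenvalue $\lambda_{21}$ replaces the parent.

Suppose $f$, with label $g'$, is a child of $e$, with label $g$. Their ports share only the block of $e$. Thus $\ell_f^\top E_{\lambda_{ga}}\ell_e=\chi_{g'}(a)/k$, and all other coefficients vanish. The map $S_{fe}$ depends only on the two labels, and we call it $\mathcal S_{g'g}$. Along the aligned sequence,
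$$M^{-2}\mathcal S_{g'g}\to\mathcal D[\chi_{g'}\chi_g^\top/k].$$
This limit sends $\langle\chi_g\rangle$ to $\langle\chi_{g'}\rangle$. Hence the block map $\mathcal S=(\mathcal S_{g'g})$ satisfies $\liminf M^{-2}\rho(\mathcal S)\ge k-1$.

Fix one aligned component and $\gamma<\gamma_u$. Start from $\hat x_0=\ell_o\otimes Gv$, with $v$ arbitrary, so that $Y^0_f=S_{fo}(vv^\top)$. Let $Z$ be the tuple with $vv^\top$ at the root's label and zero elsewhere. Iterating (6) and keeping only descending paths gives
$$\sum_{f\text{ at depth }T}\operatorname{tr}Y_f\ge(\gamma\mu_0)^{T-1}\sum_g\operatorname{tr}(\mathcal S^TZ)_g.$$
By (2) and (8), the left side is bounded independently of $T$. Such tuples $Z$ span the domain of $\mathcal S$, so $\gamma\mu_0\rho(\mathcal S)\le1$. The aligned components therefore satisfy
$$\limsup M^2\gamma_u\le\frac1{\mu_0(k-1)}.\tag{12}$$

A uniformly valid test thus has $\mathcal R(\Phi^\infty)\ge\mu_0(k-1)$. Since $k-1>m/12$, the staggered components satisfy
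$$\liminf\gamma_u\mathcal R(\Phi)\ge\frac{\Delta(k-1)}{16}>\frac{\Delta m}{200}.$$

*Part 3.* For the aligned components of Part 2, $\lim M^{-2}r=r(\Phi^\infty)\le2\beta$. Together with (12), this gives
$$\liminf\frac1{\sqrt m\,r\,\gamma_u}\ge\frac{\Delta(k-1)}{16\sqrt m}>\frac{\Delta\sqrt m}{200}.\qquad∎$$

## V. Interpretation of the Results

### A. Significance of the Number of Channels

The gain $\Phi_\lambda$ correlates the impulse response at $\lambda$ with itself. An uncertain link excites several eigenvalues at once, and their responses can reinforce one another at another link. The aligned and staggered components differ only in output delays. These delays remove the reinforcement without changing the limiting gains.

By Theorem 9(3), the condition $\gamma\sqrt m\,r<1$ can exceed the whole uniform margin, and hence the range certified by (9), by a factor of order $\sqrt m$. In that gap every admissible network synchronizes, but the transient energy is unbounded over the class. For other components (10) is the better condition, so one should use $\max\{\gamma_q,\,1/(\sqrt m\,r)\}$.

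### B. Significance of Products of Gains

It is not enough to check each representative system separately, even with a large safety factor. Apply Lemma 10 with $k=1$, $d=2$, $R_{11}=\mathbf e_1\mathbf e_2^\top$ and $R_{21}=\mathbf e_2\mathbf e_1^\top$. Every $\Phi^\infty_\lambda$ is nilpotent, whereas $\Phi^\infty_{\lambda_{11}}\Phi^\infty_{\lambda_{21}}$ has the eigenvalue $4\lambda_{11}\lambda_{21}$. Theorem 6 gives
$$\gamma_s\max_\lambda\rho(\Phi_\lambda)\to0.$$
With five channels, every representative system can thus tolerate arbitrarily many times the dispersion that desynchronizes some admissible network.

## VI. Conclusions

For linear components and a fixed eigenvalue interval, gain tests can determine the size-independent margin within a factor of order $\sqrt m$, and no better. For the uniform margin the optimal factor has order $m$, and the relaxation (10) of the condition in [1] attains it.

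The lower bounds do not cover tests that use more information about $(A,G,C)$ than its gains. The optimization defining $r$ is independent of network size, but we do not claim that it can be solved in polynomial time. The optimal loss for Lur'e components with a prescribed sector remains open.

## Appendix

### Proof of Theorem 1

We may add $X\mapsto\varepsilon(\operatorname{tr}X)I$ to every $S_{fe}$. The general case follows as $\varepsilon\to0$, by continuity of $\rho$ and compactness of the simplex.

Write $\varrho=\rho(\mathcal K)$. There are now definite tuples $X,Q$ with $\mathcal KX=\varrho X$ and $\mathcal K^*Q=\varrho Q$. Normalize them so that $\pi_e=\operatorname{tr}(Q_eX_e)$ sums to one. Let $\Psi=\sum_e\pi_e\Phi_e^2$ and $s=\rho(\Psi)$, and choose $P\succ0$ with $\Psi^*P=sP$.

Define
$$\mathcal M_{gf}=\sum_e\mu_g\pi_e\mu_f\,S_{ge}S_{ef}.$$
By symmetry, $\sum_{g,f}\mathcal M_{gf}=\Psi$. Put $P_f=\sum_g\mathcal M_{gf}^*P$ and $t_f=\operatorname{tr}(P^{-1}P_f)>0$. Then
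$$P_f\preceq t_fP,\qquad\sum_ft_f=sm.$$
Testing the adjoint on $(P,\dots,P)$ shows that the block map $(\mathcal M_{gf}/t_f)$ has spectral radius at most one. Conjugating by $\operatorname{diag}(\mu_e)$ shows the same for
$$\mathcal T=\mathcal K\operatorname{diag}(\pi_e/\mu_e)\,\mathcal K\operatorname{diag}(\mu_e/t_e).$$

Write $\mathcal K_{fe}=\mu_eS_{fe}$, and give the path $(e_0,\dots,e_{2j})$ the probability
$$\varrho^{-2j}\operatorname{tr}\big(Q_{e_{2j}}\,\mathcal K_{e_{2j}e_{2j-1}}\cdots\mathcal K_{e_1e_0}X_{e_0}\big).$$
These numbers are nonnegative. The eigenvector equations show that they sum to one and that each $e_i$ has law $\pi$. Two applications of Jensen's inequality give
$$\begin{aligned}\sum_e\operatorname{tr}\big(Q_e(\mathcal T^jX)_e\big)&=\varrho^{2j}\,E\prod_{i=0}^{j-1}\frac{\mu_{e_{2i}}}{t_{e_{2i}}}\,\frac{\pi_{e_{2i+1}}}{\mu_{e_{2i+1}}}\\&\ge\varrho^{2j}\exp\Big(j\sum_e\pi_e\log\frac{\pi_e}{t_e}\Big)\ge\Big(\frac{\varrho^2}{sm}\Big)^j.\end{aligned}$$
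Taking $j$th roots and letting $j\to\infty$ yields $\varrho^2\le sm$, since $\rho(\mathcal T)\le1$. ∎

### Remainder of the proof of Theorem 6

*The bound $\gamma_s\le4\beta/(\alpha r)$.* Choose a finite convex combination $\Psi=\sum_i\omega_i\Phi_{\lambda_i}\Phi_{\lambda'_i}$ with $\omega_i>0$ and $\rho(\Psi)=r^2$. Let $a_i\le b_i$ be $\lambda_i,\lambda_i'$ in increasing order.

Divide the nodes into classes $V_i$ of even sizes $n_i$, with $n_i/N\to\omega_i$, and split each class into pairs. Let $P_i$ project onto the zero-sum vectors supported in $V_i$. Let $P_i^-$ project onto those that are antisymmetric in each pair, and put $P_i^+=P_i-P_i^-$. Both $P_i$ and $P_i^-$ are Laplacians, and hence so is
$$L=\alpha\Pi+\sum_i\big[(a_i-\alpha)P_i+(b_i-a_i)P_i^-\big].$$
Its eigenvalue is $a_i$ on the range of $P_i^+$, $b_i$ on the range of $P_i^-$, and $\alpha$ on the rest of $\mathbf 1^\perp$. Every weight is at least $\alpha/N$. Give variance $\gamma\alpha/N$ to every link whose endpoints are not a pair, and zero variance to the others.

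For $Z_i\succeq0$, let $\bar Z=\sum_i\omega_iZ_i$. Set $X_e=Z_i+Z_j$ on uncertain links between $V_i$ and $V_j$, including $i=j$, and $X_e=0$ on the others. With unit weights, the Laplacian of these links dominates $n_jP_i+n_iP_j$ if $i\ne j$, and $(n_i-2)P_i$ if $i=j$. For any $\varepsilon>0$ and large $N$, it follows that
$$\sum_e\sigma_e^2\ell_e\ell_e^\top\otimes X_e\succeq(1-\varepsilon)\gamma\alpha\sum_iP_i\otimes(Z_i+\bar Z).$$

To obtain $(\mathcal KX)_f$, apply the congruence by $\sum_\lambda E_\lambda\otimes H_t(\lambda)$, sum over $t$, and compress by $\ell_f$. For an uncertain link $f$, the number $\ell_f^\top P_i^\pm\ell_f$ is at least $\frac12-\frac1{n_i}$ times the number of its endpoints in $V_i$. Using $a_i,b_i\le\beta$, we get, for $f$ between $V_i$ and $V_j$ and large $N$,
$$(\mathcal KX)_f\succeq(1-\varepsilon)^2\frac{\gamma\alpha}{4\beta}\big((\mathcal BZ)_i+(\mathcal BZ)_j\big),\qquad(\mathcal BZ)_i=(\Phi_{\lambda_i}+\Phi_{\lambda'_i})(Z_i+\bar Z).$$
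Taking a Perron eigenvector of $\mathcal B$ gives
$$\rho(\mathcal K)\ge(1-\varepsilon)^2\frac{\gamma\alpha}{4\beta}\rho(\mathcal B).$$
Moreover, $(\mathcal B^2Z)_i\succeq\Phi_{\lambda_i}\Phi_{\lambda'_i}\bar Z$. Averaging and iterating gives $\overline{\mathcal B^{2j}Z}\succeq\Psi^j\bar Z$, so $\rho(\mathcal B)\ge r$. By Lemma 4, these networks fail to synchronize when $\gamma>4\beta/(\alpha r)$ and $N$ is large.

*The bound $\gamma_q\ge1/(mr)$.* Suppose (10) is infeasible at $\gamma>0$. Consider the compact convex hull of
$$\{X-\gamma\Phi_\lambda X:\ X\succeq0,\ \operatorname{tr}X=1,\ \lambda\in[\alpha,\beta]\}.$$
It meets the negative semidefinite cone, since otherwise strict separation would supply a solution of (10). Hence there are $\lambda_j$ and $X_j\succeq0$ with
$$\gamma\sum_j\Phi_{\lambda_j}X_j\succeq X:=\sum_jX_j\ne0.$$
Put $t_j=\operatorname{tr}(X^\dagger X_j)$, where $X^\dagger$ is the pseudoinverse. Then $X_j\preceq t_jX$ and $\sum_jt_j=\operatorname{rank}X\le m$. The convex combination $\bar\Phi=\sum_jt_j\Phi_{\lambda_j}/\sum_jt_j$ satisfies $\gamma m\bar\Phi X\succeq X$. Since $\bar\Phi^2$ lies in the hull defining $r$, we obtain $r\ge\rho(\bar\Phi)\ge1/(\gamma m)$.

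*Condition (9) implies (10).* By matrix convexity, (9) holds on $[\alpha,\beta]$ with a common slack $\varepsilon I$. Iterate it and put $Q_0=G^\top PG$. This gives
$$Q_0\succeq\gamma\Phi_\lambda^*(Q_0)+\varepsilon G^\top G.$$
Since $\Phi_\lambda^*(I)$ is bounded by a fixed multiple of $G^\top G$, the matrix $Q_0+\delta I$ satisfies (10) for small $\delta>0$.

*The case $m=1$.* Here $r=\max_\lambda\Phi_\lambda$. The two-node network with weight $\lambda/2$ and variance $\gamma\lambda/2$ has $\mathcal K=\gamma\Phi_\lambda$. Thus $\gamma_s\le1/r\le\gamma_q$. ∎

### Proof of Lemma 10

*Step 1: oscillators.* Choose $\varepsilon>0$ so small that the numbers $\lambda_{ga}=c+(gk+a)\varepsilon$ lie in the required interval. Put
$$s_a(\lambda)=\frac{\lambda-c-a\varepsilon}{\beta-\alpha},\qquad\psi_g(x)=\max\Big\{0,\ 1-2\Big|\frac{(\beta-\alpha)x}{\varepsilon}-gk\Big|\Big\}.$$
Then $|s_a(\lambda)|\le3/4$ on $[\alpha,\beta]$. The functions $f_{ga}=(\psi_g\circ s_a)^4$ have the stated properties.

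For $0<\theta<1$, let
$$h(z,s)=\frac z{z^2-2\theta sz+\theta^2}.$$
If $s=\cos\varphi$, its poles are $\theta e^{\pm i\varphi}$ and its impulse response is $\theta^t\sin((t+1)\varphi)/\sin\varphi$. For continuous $F$, as $\theta\to1$,
$$(1-\theta^2)\int_{-\pi}^{\pi}h(e^{i\omega},s)\overline{h(e^{i\omega},s')}F(\cos\omega)\frac{d\omega}{2\pi}\to\begin{cases}\dfrac{F(s)}{2(1-s^2)},&s=s',\\[2mm]0,&s\ne s'.\end{cases}\tag{13}$$
For $s=s'$, the total mass follows from the impulse response, and $h$ stays bounded away from $\omega=\pm\varphi$. For $s\ne s'$, at each $\omega$ one factor is bounded, and each factor has $L^1$ norm $O((1-\theta^2)^{-1/2})$. The convergence is uniform over $|s|,|s'|\le3/4$ when $s=s'$, and also when $|s-s'|$ is bounded below.

*Step 2: the components.* Define
$$u_a(x)=\sqrt{2(1-x^2)}\sum_g\psi_g(x)u_{ga},\qquad w_a(x)=\sum_g\psi_g(x)w_{ga}.$$
At most one $\psi_g$ is nonzero at any point, so
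$$R_a(x):=u_a(x)w_a(x)^\top=\sqrt{2(1-x^2)}\sum_g\psi_g(x)^2R_{ga}.$$
Approximate $u_a,w_a$ uniformly on $[-1,1]$ by real polynomials of degree at most $D$, and call the product of the approximants $\tilde R_a$. Substituting $x=(z+z^{-1})/2$ and multiplying by $z^{-D}$ gives causal finite impulse response filters $\tilde u_a(z),\tilde w_a(z)$.

Let $p(z)=(1,z^{-1})^\top/\sqrt2$ and $q(z)=(z^{-1},-1)^\top$. Then
$$q^\top p=0,\qquad pq^\top=N_0+N_1z^{-1}+N_2z^{-2}.$$
Set $d_a=0$ for the aligned component and $d_a=3a$ for the staggered one. With $\eta=2\theta/(\beta-\alpha)$, let $\mathbf U(z)$ and $\mathbf W(z)$ have respective columns
$$\begin{pmatrix}\sqrt M\,\mathbf e_a\\M\sqrt{1-\theta^2}\,z^{-d_a}\,\tilde u_a(z^{3k})\otimes p(z)\end{pmatrix},\qquad\begin{pmatrix}-\eta\,\mathbf e_a/\sqrt M\\\tilde w_a(z^{3k})\otimes q(z)\end{pmatrix},\qquad a=1,\dots,k.$$
Define $(A,G,C)$ as the strictly proper cascade
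$$\mathbf U(z)\operatorname{diag}_a\big[h(z^{3k},s_a(0))\big]\mathbf W(z)^\top,$$
using shift registers for the filters and minimal realizations for the oscillators.

Because $\mathbf W^\top\mathbf U=-\eta I$, closing the loop with gain $\lambda$ gives
$$C(zI-A_\lambda)^{-1}G=\mathbf U(z)\operatorname{diag}_a\big[h(z^{3k},s_a(\lambda))\big]\mathbf W(z)^\top.$$
The same identity shows that $\det(zI-A_\lambda)$ is a power of $z$ times
$$\prod_a\big(z^{6k}-2\theta s_a(\lambda)z^{3k}+\theta^2\big).$$
Assumption 2 therefore holds.

Divide the closed-loop transfer matrix by $M$. As $M\to\infty$, it converges in $H^2$, uniformly in $\lambda$, to
$$0_k\oplus\sum_{a=1}^k\sum_{i=0}^2z^{-d_a-i}\,T_a(z^{3k},\lambda)\otimes N_i,\tag{14}$$
where $T_a(z,\lambda)=\sqrt{1-\theta^2}\,h(z,s_a(\lambda))\,\tilde u_a(z)\tilde w_a(z)^\top$.

For the $j$th member of each sequence, first choose the polynomials, then $\theta$, and then $M$, so that the error in each of the corresponding limits is at most $1/j$.

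*Step 3: the limits in (i) and (ii).* Terms of (14) with different values of $d_a+i$ modulo $3k$ have impulse responses with disjoint supports. By Parseval's identity, the cross gain of (14) between $\lambda$ and $\lambda'$ is
$$\sum_{a,a':\,d_a=d_{a'}}(1-\theta^2)\int h(e^{i\omega},s_a(\lambda))\overline{h(e^{i\omega},s_{a'}(\lambda'))}\ \mathcal D[\tilde R_a(\cos\omega),\tilde R_{a'}(\cos\omega)]\frac{d\omega}{2\pi}.$$
If $\lambda=\lambda'$ and $a\ne a'$, then $s_a(\lambda)-s_{a'}(\lambda)$ is a nonzero constant. By (13), only the terms $a=a'$ survive. This gives the uniform limit in (i) for both sequences.

Next, $R_b(s_b(\lambda_{ga}))=0$ unless $b=a$. Also, $s_a(\lambda_{ga})=s_{a'}(\lambda_{g'a'})$ exactly when $g=g'$. For the aligned sequence, (13) therefore gives (ii).

*Step 4: the bounds in (i) and (iii).* Fix $\delta>0$. Choose $\delta'>0$ with $\delta'\|u_{ga}\|^2\le\delta$ for all $g,a$, and set
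$$\nu(X)=\max_{g,a}\operatorname{tr}\big(\langle w_{ga}\rangle X\big)+\delta'\operatorname{tr}X.$$
This function meets the requirements on $\nu$ in Lemma 5. For $X\succeq0$,
$$\mathcal D[R_{ga}]X=0_k\oplus(u_{ga}u_{ga}^\top\otimes Z),\qquad Z\succeq0,\qquad\operatorname{tr}Z=\operatorname{tr}(\langle w_{ga}\rangle X).$$
The hypothesis on inner products gives
$$\nu(\mathcal D[R_{ga}]X)\le(1+\delta)\nu(X).\tag{15}$$
Hence $\nu(\Phi^\infty_\lambda X)\le2\beta(1+\delta)\nu(X)$ for all $\lambda$. Letting $\delta\to0$ proves $r(\Phi^\infty)\le2\beta$.

Now take a staggered component and any admissible network. Let $S'_{fe}$ be formed from (14) in the same way that $S_{fe}$ is formed from the full transfer matrix. All the values $d_a+i$ are distinct modulo $3k$, so
$$S'_{fe}=\sum_a(1-\theta^2)\int\Big|\sum_\lambda(\ell_f^\top E_\lambda\ell_e)\,h(e^{i\omega},s_a(\lambda))\Big|^2\mathcal D[\tilde R_a(\cos\omega)]\frac{d\omega}{2\pi}.$$
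By (15),
$$\nu(\mathcal D[\tilde R_a(x)]X)\le\Big(2(1+\delta)(1-x^2)\sum_g\psi_g(x)^4+o(1)\Big)\nu(X).$$
Use subadditivity of $\nu$, then (5), and then (13). This gives
$$\sum_f\mu_f\,\nu(S'_{fe}X)\le\Big(2\beta(1+\delta)\max_\lambda\sum_{g,a}f_{ga}(\lambda)+o(1)\Big)\nu(X),$$
uniformly over networks and links. The maximum is one.

Let $S''_{fe}$ be formed from the difference between the scaled transfer matrix and (14). Identity (5) and uniform $H^2$ convergence give $\sum_f\mu_f\operatorname{tr}(S''_{fe}X)=o(1)\operatorname{tr}X$, again uniformly. Finally,
$$M^{-2}S_{fe}X\preceq(1+\delta)S'_{fe}X+(1+\delta^{-1})S''_{fe}X.$$
Lemma 5 thus applies with $\kappa=M^2\big(2\beta(1+\delta)^2+o(1)\big)$. Since $\delta$ was arbitrary, (iii) follows. ∎
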